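# A Short Proof of Convergence for the Bayesian Subspace Zeroth-Order Optimizer via Row Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian subspace zeroth-order optimizer (BSZO) of Feng and Huang (2026) combines $k$ random directional measurements of a gradient in $\mathbb R^n$. Its main convergence theorem depends on the exact second moment of the update, which is usually obtained from a fourth-moment identity for Gaussian vectors. We give a simpler proof that conditions on one row of the perturbation matrix. Each coordinate of the update is then an affine function of the remaining randomness, so its mean and variance can be read off. This treats all $k$ directions and the measurement errors at once, and the only fourth-order fact needed is that a $\chi^2_k$ variable has variance $2k$. We recover the theorem with the same constants and the full range of learning rates, under a weaker hypothesis on the errors.

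## 1 Introduction

Zeroth-order (ZO) optimizers replace backpropagation with loss evaluations, which lets large language models be fine-tuned with about the memory needed for inference (Malladi et al., 2023). BSZO (Feng & Huang, 2026) probes the loss along $k$ Gaussian directions and passes the measurements through a Kalman filter. Its main guarantee, Theorem 4.2 of that paper, bounds the average squared gradient norm in terms of the effective dimension $\tilde n=n+k+1$.

Nearly all of the original proof is spent on the moments of the update. It separates the true gradient, the minibatch noise and the measurement error. It expands each contribution over pairs of directions, and it evaluates the fourth-order terms with Isserlis' theorem. Can the exact constants be reached without these expansions?

They can, if the $n\times k$ perturbation matrix $B$ is read by rows. The measurements form the vector $Y=B^\top v+w$, where $v$ is the minibatch gradient and $w$ is the error. The update is a multiple of $BY$. If $b_1,\dots,b_n$ are the rows of $B$, then

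$$
(BY)_j=\|b_j\|^2v_j+\Big\langle b_j,\;w+\sum_{l\ne j}v_lb_l\Big\rangle. \tag{1}
$$

Given $v$, the second argument of the inner product is centered, isotropic and independent of $b_j$. Both moments of the update therefore reduce to those of the scalar $\|b_j\|^2$.

This paper makes three contributions:

1. We prove the main convergence theorem of BSZO from (1), with no auxiliary lemma. The whole proof is Appendix A.1.
2. We show that the same argument allows biased, correlated and non-Gaussian measurement errors.
3. We show that the constants are sharp, correct a factor in the original corollary, and explain why the theorem needs its observation model.

The main proof does not depend on the second or third item.

## 2 Related Work

**Convergence of Zeroth-Order Methods.** Ghadimi and Lan (2013) and Nesterov and Spokoiny (2017) analyze Gaussian ZO methods by inserting moment bounds into the smoothness inequality and telescoping. Our last step is this standard argument. Lin et al. (2025) obtain the nonconvex rate with the constant $n+k+1$ for exact directional derivatives, which is the noiseless case of Corollary 4.3 below.

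**Moments of Multi-Query Estimators.** The usual route computes the second moment for one direction and then adds variances over independent queries, as in Duchi et al. (2015). For Gaussian directions, Yu et al. (2026) give a short exact version in the noiseless case, starting from the identity of Isserlis (1918). Li et al. (2026) prove the required matrix identity entry by entry. Coyle et al. (2026) expand over index patterns and allow general kurtosis. The moment formulas are thus known, and our contribution is their derivation.

**Products of Correlated Normal Variables.** For $k=1$ and $w=0$, identity (1) is the expansion that Baydin et al. (2022) use to prove that the forward gradient is unbiased. The closest idea to ours appears in Gaunt (2019), who splits one of two correlated normal variables into a multiple of the other and an independent remainder. He then uses a convolution property to identify a sum of their products as a normal mixture over a $\chi^2$ variable. With Gaussian errors, (1) is an instance of that representation. Conditioning on one sample vector is also classical in regression and Wishart theory (Bartlett, 1933). We apply this device to the convergence proof, and we need none of the associated distribution theory.

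## 3 Method

This section recalls BSZO in the setting of its main theorem, which has one measurement per direction ($m=k$) and a fixed noise parameter.

### 3.1 Preliminaries

The objective is $\mathcal L(\theta)=\mathbb E_\xi[\mathcal L(\theta;\xi)]$ for $\theta\in\mathbb R^n$, where $\xi$ is a minibatch. It has a finite minimum value $\mathcal L^*$. The initial point $\theta_0$ is fixed, and $\Delta_0:=\mathcal L(\theta_0)-\mathcal L^*$.

**Assumption 3.1.** The objective is $L$-smooth. We use this only through the inequality

$$
\mathcal L(\theta')\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle+\frac L2\|\theta'-\theta\|^2\qquad\text{for all }\theta,\theta'. \tag{2}
$$

**Assumption 3.2.** At every $\theta$, the minibatch gradient has mean $\nabla\mathcal L(\theta)$ and satisfies $\mathbb E_\xi\|\nabla\mathcal L(\theta;\xi)-\nabla\mathcal L(\theta)\|^2\le\sigma_g^2$.

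### 3.2 Observation Model

**Definition 3.3.** Iteration $t$ draws three objects, independently of one another and of the past:

- a minibatch $\xi$;
- a matrix $B\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,1)$ entries;
- an error $w\in\mathbb R^k$ with mean zero and covariance $\sigma_\varepsilon^2I_k$.

It then observes

$$
Y=B^\top v+w,\qquad v:=\nabla\mathcal L(\theta_t;\xi). \tag{3}
$$

The entry $Y_i$ models a finite difference of step $\varepsilon$ along column $i$ of $B$. With Gaussian $w$, this is the model in which Feng and Huang prove their theorem (see their Appendix B.2 and Step 2 of their Appendix B.3).

### 3.3 Posterior Update

Fix a prior variance $\sigma_p^2>0$ and a noise parameter $\sigma_e^2\ge0$. Each iteration starts the filter at $\mu=0$ and $P=\sigma_p^2I_k$. For $i=1,\dots,k$ it performs

$$
K\leftarrow\frac{Pe_i}{P_{ii}+\sigma_e^2},\qquad \mu\leftarrow\mu+K(Y_i-\mu_i),\qquad P\leftarrow P-Ke_i^\top P. \tag{4}
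$$

The new iterate is $\theta_{t+1}=\theta_t-\eta B\mu$. The shrinkage factor is $\gamma:=\sigma_p^2/(\sigma_p^2+\sigma_e^2)$.

## 4 Theoretical Analysis

**Definition 4.1.** Write $\Sigma$ for the covariance of the minibatch gradient. Feng and Huang treat it as fixed. If it varies with $\theta$, we let $\operatorname{tr}(\Sigma)$ denote the supremum of its trace. In either case $\operatorname{tr}(\Sigma)\le\sigma_g^2$.

The original statement takes $\sigma_e^2=\sigma_\varepsilon^2+\operatorname{tr}(\Sigma)$. The proof works for this and any other fixed value.

**Theorem 4.2** (Feng & Huang, 2026). *Let Assumptions 3.1 and 3.2 hold, and set $\tilde n=n+k+1$. For $0<\eta<2/(L\gamma\tilde n)$, put $\beta(\eta)=1-L\eta\gamma\tilde n/2$. For every $T\ge1$, the iterates of Section 3 satisfy*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{\Delta_0}{\beta(\eta)\,\eta\gamma kT}+\frac{L\eta\gamma\big(\tilde n\operatorname{tr}(\Sigma)+n\sigma_\varepsilon^2\big)}{2\beta(\eta)}. \tag{5}
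$$

The proof is in Appendix A.1. It explains the effective dimension as $\tilde n=(k+2)+(n-1)$. Each gradient coordinate contributes $k+2$ through its own row of $B$, and $1$ through each other row.

Substituting $\eta\gamma=1/(L\tilde n)$ and $\beta=1/2$ gives the following bound.

**Corollary 4.3.** *For $\eta=1/(L\gamma\tilde n)$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{2L\tilde n\Delta_0}{kT}+\operatorname{tr}(\Sigma)+\frac n{\tilde n}\sigma_\varepsilon^2. \tag{6}
$$

Corollary 4.3 of Feng and Huang has an extra factor $\gamma$ in the first term. That factor cancels in the substitution, and the bound containing it can fail for every $\gamma<1$ (Appendix A.3). In this setting, shrinkage only rescales the learning rate.

The hypotheses on $w$ can be weakened to independence from $B$ and a second-moment bound (Appendix A.2). Some such hypothesis is necessary, since (5) can fail when (3) is replaced by literal finite differences with a fixed step (Appendix A.4).

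## 5 Comparison with Existing Proofs

Table 1 compares three routes to (5). The second is the shortest we can assemble from the literature in Section 2. All three finish with the same descent argument, so the saving lies in the moment computation.

**Table 1.** Work needed to find the second moment of the update.

| Proof | Fourth-order input | Handling of $k$ directions | Measurement error |
|---|---|---|---|
| Feng and Huang | Isserlis' theorem for two quadratic forms | Double sums for the gradient and the minibatch noise, each with two cases | A third double sum and a cross term |
| One direction, then averaging | $\mathbb E[\lVert z\rVert^2zz^\top]=(n+2)I_n$, by Isserlis' theorem, index cases or rotation | Center, add variances over queries, restore the mean | A separate moment and a cross term |
| Row conditioning | $\operatorname{Var}(\chi^2_k)=2k$ | No separate step | No separate step |

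The first two routes establish an identity for a Gaussian vector and then build the update from it. Row conditioning applies "squared mean plus variance" directly to a coordinate of the full noisy update.

## 6 Conclusion

The main convergence theorem of BSZO follows from conditioning on one row of the perturbation matrix and applying the usual descent inequality. This removes the vector fourth-moment identity and the expansions over pairs of directions, with no loss in the constants. Like the original theorem, the result concerns $m=k$ and fixed $\sigma_e$. We make no claim about the residual-adaptive variant.

## A Theoretical Proofs

Throughout, $h=\eta\gamma$ and $\beta=\beta(\eta)>0$.

### A.1 Proof of Main Convergence Theorem

*Proof of Theorem 4.2.*

**Step 1: The update.** Pass $i$ of (4) begins with $\mu_i=0$ and $Pe_i=\sigma_p^2e_i$. It therefore has $K=\gamma e_i$ and changes only $\mu_i$ and $P_{ii}$. Hence $\mu=\gamma Y$, and $\theta_{t+1}=\theta_t-hu$ with $u:=BY$.

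**Step 2: Conditioning on one row.** Condition on the past and on the minibatch, so that $v$ is fixed. Let $b_1,\dots,b_n\in\mathbb R^k$ be the rows of $B$. Fix $j$ and put $Q=\|b_j\|^2$. Since $Y=w+\sum_lv_lb_l$,

$$
u_j=\langle b_j,Y\rangle=Qv_j+\Big\langle b_j,\;w+\sum_{l\ne j}v_lb_l\Big\rangle.
$$

The vector $w+\sum_{l\ne j}v_lb_l$ is independent of $b_j$. Its summands are independent and centered, so its covariance is $(\|v\|^2-v_j^2+\sigma_\varepsilon^2)I_k$. Thus, given $b_j$, the coordinate $u_j$ has mean $Qv_j$ and variance $Q(\|v\|^2-v_j^2+\sigma_\varepsilon^2)$.

The variable $Q$ is a sum of $k$ independent squared standard normals, each with mean $1$ and variance $2$. So $\mathbb EQ=k$ and $\mathbb EQ^2=k(k+2)$, which gives

$$
\mathbb Eu_j=kv_j,\qquad \mathbb Eu_j^2=k(k+2)v_j^2+k\big(\|v\|^2-v_j^2+\sigma_\varepsilon^2\big).
$$

Collecting the $n$ coordinates,

$$
\mathbb Eu=kv,\qquad \mathbb E\|u\|^2=k\big(\tilde n\|v\|^2+n\sigma_\varepsilon^2\big). \tag{7}
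$$

**Step 3: Descent and summation.** Let $\mathbb E_t$ condition on the past alone, and write $g_t=\nabla\mathcal L(\theta_t)$. Then $\mathbb E_tv=g_t$ and $\mathbb E_t\|v\|^2\le\|g_t\|^2+\operatorname{tr}(\Sigma)$. By (2) and (7),

$$
\begin{aligned}
\mathbb E_t\mathcal L(\theta_{t+1})
&\le\mathcal L(\theta_t)-h\langle g_t,\mathbb E_tu\rangle+\frac{Lh^2}2\mathbb E_t\|u\|^2\\
&\le\mathcal L(\theta_t)-\beta hk\|g_t\|^2+\frac{Lh^2k}2\big(\tilde n\operatorname{tr}(\Sigma)+n\sigma_\varepsilon^2\big).
\end{aligned} \tag{8}
$$

Take expectations, which are finite by induction because $\mathcal L\ge\mathcal L^*$. Sum over $t=0,\dots,T-1$, use $\mathbb E\mathcal L(\theta_T)\ge\mathcal L^*$, and divide by $\beta hkT$. The result is (5). ∎

### A.2 General Measurement Errors

**Corollary A.1.** *The bound (5) remains valid if the conditions on $w$ are replaced by the following: given the past, $(\xi,w)$ is independent of $B$, and $\mathbb E_t\|w\|^2\le k\sigma_\varepsilon^2$.*

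This allows, for example, an error in the baseline loss value that is shared by all $k$ differences.

*Proof.* In Step 2, fix $w$ as well as $v$. Given $b_j$, the coordinate $u_j$ now has mean $Qv_j+\langle b_j,w\rangle$ and variance $Q(\|v\|^2-v_j^2)$. The symmetry $b_j\mapsto-b_j$ gives $\mathbb Eb_j=\mathbb E[Qb_j]=0$. Therefore

$$
\mathbb Eu_j=kv_j,\qquad \mathbb Eu_j^2=k(k+2)v_j^2+\|w\|^2+k\big(\|v\|^2-v_j^2\big).
$$

So (7) holds with $\|w\|^2/k$ in place of $\sigma_\varepsilon^2$, and Step 3 applies unchanged. ∎

### A.3 Sharpness of the Constants

Take $\mathcal L(\theta;\xi)=\frac L2\|\theta\|^2+\langle\xi,\theta\rangle$, where $\xi$ is centered with covariance $\Sigma$. Both inequalities in (8) are then equalities, and $\|g_t\|^2=2L\mathcal L(\theta_t)$.

Write $a_t=\mathbb E\|g_t\|^2$, and let $F$ be the second term on the right of (5). Multiplying (8) by $2L$ gives $a_{t+1}=\rho a_t+(1-\rho)F$, where

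$$
\rho=1-2L\beta hk=(1-Lhk)^2+L^2h^2k(n+1)\in(0,1).
$$

Hence $a_t\to F$, so the second term of (5) cannot be reduced. Also $a_t\ge2L\Delta_0\rho^t$, so

$$
\frac1T\sum_{t=0}^{T-1}a_t\ge(1-\rho^T)\frac{\Delta_0}{\beta hkT}.
$$

Suppose the first term of (5) were multiplied by a constant $c<1$. Choosing $T$ with $1-\rho^T>c$, and then taking $\Delta_0$ large, would violate the resulting bound. In particular, a factor $\gamma<1$ cannot be inserted in the first term of (6).

### A.4 Role of the Observation Model

Take $n=k=1$ and $\theta_0=0$, with no minibatch noise. Let $\mathcal L(x)=\frac12(x^2+x_+^2)$, where $x_+=\max(x,0)$. Then $L=2$, $\Delta_0=0$ and $|\mathcal L'(x)|\ge|x|$.

Replace (3) by the literal difference $Y=(\mathcal L(x+\varepsilon z)-\mathcal L(x))/\varepsilon$ at the current point $x$, with $z\sim\mathcal N(0,1)$ and fixed $\varepsilon>0$. Gaussian integration by parts gives

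$$
\mathbb E[zY]=\mathbb E\mathcal L'(x+\varepsilon z)=x+\mathbb E(x+\varepsilon z)_+\ge c-2|x|,\qquad c:=\frac{\varepsilon}{\sqrt{2\pi}}.
$$

Fix any finite $\sigma_\varepsilon$, and choose $\eta$ so small that the right side of (5) is at most $c^2/16$. If (5) held for every $T$, then $\sum_{t<T}\mathbb E\theta_t^2\le c^2T/16$ for every $T$. By Cauchy–Schwarz, $\sum_{t<T}\mathbb E|\theta_t|\le cT/4$. Summing the expected updates would then give $\mathbb E\theta_T\le-hcT/2$, and so

$$
\frac{h^2c^2T^2}4\le\mathbb E\theta_T^2\le\frac{c^2(T+1)}{16}.
$$

This is false for large $T$. Theorem 4.2 must therefore be read as a statement about the observation model, both here and in the original paper.
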